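\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\WMin}{WMin}
\DeclareMathOperator{\GMin}{GMin}
\DeclareMathOperator{\He}{He-PMin}
\DeclareMathOperator{\NI}{NI-PMin}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}

\begin{document}
\begin{center}
\vspace*{1.3cm}

\textbf{PROPER EFFICIENCY AND CONIC HULLS}

\bigskip

Research Report\\
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:}
Weidner characterized Geoffrion's properly efficient points as minimizers of strictly monotone sublinear functionals and, under a boundedness assumption, of strictly monotone convex functionals. She concluded that, for a closed feasible set, Geoffrion's points either do not exist or are exactly the properly efficient points of Nehse and Iwanow. We give a short, self-contained proof of these theorems. The main step is to take the conic hull of the intersection of three convex sets. This step needs no coordinates, estimates or compactness. It therefore yields the same alternative for Henig's proper efficiency, for arbitrary feasible sets and domination sets in any real topological vector space.}

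\bigskip

\noindent{\small\textbf{Keywords:} Vector optimization; proper efficiency; dilating cone; convex scalarization}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C29, 46N10}

\section{Introduction}

Let $F$ be the nonempty set of feasible values of a vector optimization problem in a real topological vector space $Y$. Preferences are described by a domination set $D\subseteq Y$ with $D\setminus\{0\}\neq\emptyset$. The efficient and the weakly efficient points form the sets
\[
\Min(F,D):=\{y^0\in F\mid F\cap(y^0-D)\subseteq\{y^0\}\}
\]
and $\WMin(F,D):=\Min(F,\inte D)$.

Several notions of proper efficiency ask that a point stay efficient when $D$ is enlarged. Henig \cite{Hen} enlarges $D$ to a convex cone, whereas Nehse and Iwanow allow more general convex sets (see \cite{GI}, \cite{Zal}, \cite{W}). For $D=\R^\ell_+$, Henig's notion is equivalent to Geoffrion's requirement of bounded trade-offs \cite{Geo}.

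The main theorem of Weidner \cite[Theorem 3]{W} describes Geoffrion's points by sublinear and by convex functionals. Its central assertion is the following. Suppose that $F$ misses a translate of $-\inte S$, where $S$ is a polyhedral cone with $\R^\ell_+\setminus\{0\}\subseteq\inte S$. Then every minimizer on $F$ of a strictly monotone convex functional is properly efficient in Geoffrion's sense. The comparison with the notion of Nehse and Iwanow \cite[Theorems 4 and 5]{W} is derived from this.

The proof in \cite{W} first fits a second polyhedral cone inside $S$ and quotes a lemma by which the corresponding section of $F$ is bounded. It then constructs one auxiliary point for each coordinate, builds a trade-off constant from these points and the coefficients of the cone, and verifies the constant by componentwise estimates. The closest later argument known to us is that of Zamani and Soleimani-damaneh \cite[Lemma 4.2]{ZS}, who treat locally Lipschitz transformations of the objectives when a properly efficient point exists. They use Benson's characterization \cite{Ben}, convergent subsequences of directions and a nonsmooth mean value theorem.

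Both arguments treat the near and the far part of $F$ separately, and we keep this idea. Our contribution is to make the division on each ray separately, so that no uniform bound has to be found. One convex set covers the beginning of the ray and a translated cone covers the rest. The rays on which these two pieces overlap form the required cone.

Section \ref{s-pre} fixes the notation. Section \ref{s-gen} contains the construction just described (Lemma \ref{l-key}) and its consequences in topological vector spaces. In Section \ref{s-geo}, we prove all parts of \cite[Theorems 3, 4 and 5]{W}. The proofs use only elementary facts about convex sets; the references serve for attribution.

\section{Preliminaries}\label{s-pre}

We write $\R_+$, $\R_>$ and $\N_>$ for the nonnegative reals, the positive reals and the positive integers, and $BA:=\{ba\mid b\in B,\ a\in A\}$ for $B\subseteq\R$, $A\subseteq Y$. Interior, closure and boundary are denoted by $\inte$, $\cl$ and $\bd$. A cone is a set $H$ with $\R_+H\subseteq H$. The cones $\emptyset$, $\{0\}$ and $Y$ are called trivial.

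\begin{definition}
A functional $\varphi:Y\to\R$ is strictly $D$-monotone iff $\varphi(y-d)<\varphi(y)$ for all $y\in Y$ and $d\in D\setminus\{0\}$.
\end{definition}

\begin{definition}
A dilation of $D$ is an open convex set $C\subseteq Y$ with $\R_>C=C$, $0\notin C$ and $D\setminus\{0\}\subseteq C$.
\end{definition}

Every dilation satisfies $C+C=C$. The dilations of $D$ are exactly the interiors of the nontrivial convex cones $H$ with $D\setminus\{0\}\subseteq\inte H$. Here $H$ can be taken closed, because $\inte\cl C=C$ for open convex sets $C$. For such a cone, $H+\inte H$ is an open subset of $H$, so
\begin{equation}\label{e-int}
H+\inte H\subseteq\inte H.
\end{equation}

The Gerstewitz functional of $A\subseteq Y$ and $k\in Y\setminus\{0\}$ is
\[
\varphi_{A,k}(y):=\inf\{t\in\R\mid y\in A+tk\}.
\]
The following properties are standard (see \cite{GW}). We include the proof for completeness.

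\begin{lemma}\label{l-ger}
Let $H$ be a nontrivial closed convex cone with $D\setminus\{0\}\subseteq\inte H$, and let $k\in\inte H$. Then $\varphi:=\varphi_{-H,k}$ is finite-valued, continuous, sublinear and strictly $D$-monotone, and $\{y\mid\varphi(y)<0\}=-\inte H$.
\end{lemma}

\begin{proof}
Since $0\notin\inte H$, \eqref{e-int} gives $-k\notin H$. Fix $y$. For large $t$, we have $k-y/t\in H$ and $-k-y/t\notin H$. Hence the set $\{t\mid tk-y\in H\}$, which is closed and stable under increasing $t$, equals $[\varphi(y),\infty)$ with $\varphi(y)\in\R$. By \eqref{e-int} and the openness of $\inte H$,
\[
\varphi(y)\leq t\iff tk-y\in H,\qquad \varphi(y)<t\iff tk-y\in\inte H.
\]
Thus $\varphi$ is lower and upper semicontinuous, its epigraph is a convex cone, and it is negative exactly on $-\inte H$. For $d\in D\setminus\{0\}$, we get $\varphi(y)k-(y-d)\in H+d\subseteq\inte H$, so $\varphi(y-d)<\varphi(y)$.
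\end{proof}

\section{Proper Efficiency in Topological Vector Spaces}\label{s-gen}

\begin{definition}\label{d-prop}
\begin{itemize}
\item[]
\item[\rm (a)] Henig's set $\He(F,D)$ is the union of the sets $\Min(F,H)$ over all convex cones $H\neq Y$ with $D\setminus\{0\}\subseteq\inte H$.
\item[\rm (b)] The set $\NI(F,D)$ of Nehse and Iwanow is the union of the sets $\WMin(F,H)$ over all closed convex sets $H$ with $0\in\bd H$ and $H+(D\setminus\{0\})\subseteq\inte H$.
\end{itemize}
\end{definition}

The cone $H=Y$ is not explicitly excluded in \cite{W}. This matters only if $F$ is a singleton and $D$ has no dilation, and hence never for $D=\R^\ell_+$.

Taking $C=\inte H$ in one direction and $H=C\cup\{0\}$ in the other, we see that, for $y^0\in F$,
\begin{equation}\label{e-he}
y^0\in\He(F,D)\iff F\cap(y^0-C)=\emptyset\ \text{ for some dilation $C$ of $D$}.
\end{equation}

\begin{proposition}\label{p-sub}
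For $y^0\in F$, the following are equivalent:
\begin{itemize}
\item[\rm (a)] $y^0\in\He(F,D)$.
\item[\rm (b)] There is a nontrivial closed convex cone $H$ with $D\setminus\{0\}\subseteq\inte H$ such that $\min_{y\in F}\varphi_{-H,k}(y-y^0)=0$ for some, equivalently for every, $k\in\inte H$.
\item[\rm (c)] There is a continuous, sublinear, strictly $D$-monotone $\varphi:Y\to\R$ with $\min_{y\in F}\varphi(y-y^0)=0$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma \ref{l-ger}, the equation in (b) means $F\cap(y^0-\inte H)=\emptyset$, whatever $k$ is. So (a) and (b) are equivalent, and the same lemma shows that they imply (c). Given (c), use the dilation $\{v\mid\varphi(-v)<0\}$ in \eqref{e-he}.
\end{proof}

Proposition \ref{p-sub} is known. It appears as \cite[Corollary 4]{W}, where the case of convex cones $D$ is attributed to Z\u{a}linescu \cite{Zal}.

The next lemma is the main step of this report.

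\begin{lemma}\label{l-key}
Let $V\subseteq Y$ be open and convex with $(0,1]V\subseteq V$ and $\N_>(D\setminus\{0\})\subseteq V$. Let $C$ be a dilation of $D$, and let $a\in Y$. Put
\[
U:=V\cap C\cap(a+C).
\]
Then $\R_>U$ is a dilation of $D$, and $\R_>U\subseteq V\cup(a+C)$.
\end{lemma}

\begin{proof}
$U$ is open, convex and does not contain $0$, so the same holds for $\R_>U$. Let $d\in D\setminus\{0\}$. Since $C$ is open, $d-a/n\in C$ for some $n\in\N_>$. Then $nd\in U$, so $d\in\R_>U$.

Let $v\in U$. If $0<t\leq1$, then $tv\in V$. If $t>1$, then
\[
tv=v+(t-1)v\in(a+C)+C=a+C.\qedhere
\]
\end{proof}

\begin{theorem}\label{t-gen}
Assume $F\cap(u-C)=\emptyset$ for some $u\in Y$ and some dilation $C$ of $D$. For $y^0\in F$, the following are equivalent:
\begin{itemize}
\item[\rm (a)] $y^0\in\He(F,D)$.
\item[\rm (b)] $y^0\in\NI(F,D)$.
\item[\rm (c)] $y^0$ minimizes on $F$ a continuous, convex, strictly $D$-monotone functional $\varphi:Y\to\R$.
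\end{itemize}
\end{theorem}

\begin{proof}
Suppose (a). By \eqref{e-int}, the closure of the dilation in \eqref{e-he} is a set $H$ as required for (b). A translate of the functional in Proposition \ref{p-sub}(c) gives (c).

For the converses, put
\[
V:=\inte H\ \text{ in case (b)},\qquad
V:=\{v\mid\varphi(y^0-v)<\varphi(y^0)\}\ \text{ in case (c)},
\]
where $H$ is a set as in Definition \ref{d-prop}(b) with $y^0\in\WMin(F,H)$. In both cases, $V$ is open and convex, $0\notin V$, and $F\cap(y^0-V)=\emptyset$. The inclusion $(0,1]V\subseteq V$ follows from the convexity of $H$ and $0\in H$, or from the convexity of $\varphi$. Induction on $n$ gives $nd\in V$ for all $n\in\N_>$ and $d\in D\setminus\{0\}$, by $H+d\subseteq\inte H$ or by strict monotonicity.

Lemma \ref{l-key} with $a:=y^0-u$ now provides a dilation $E$ of $D$ with
\[
y^0-E\subseteq(y^0-V)\cup(u-C).
\]
Neither set on the right meets $F$. Hence (a) holds by \eqref{e-he}.
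\end{proof}

By \eqref{e-he}, any point of $\He(F,D)$ can serve as $u$. This gives:

\begin{corollary}\label{c-alt}
$\He(F,D)$ is empty or equal to $\NI(F,D)$.
\end{corollary}

\begin{remark}
Conic hulls of convex sets are a familiar source of dilating cones; see, e.g., Borwein and Zhuang \cite{BZ}. The point of Lemma \ref{l-key} is the choice of $U$. The number $n$ in its proof may depend on $d$, which is why no compactness is needed. We do not know of an earlier statement of Theorem \ref{t-gen} or Corollary \ref{c-alt} in this generality.
\end{remark}

\section{Geoffrion's Proper Efficiency}\label{s-geo}

Let now $Y=\R^\ell$, $\ell\geq2$, and $D=\R^\ell_+$. Indices run through $\{1,\ldots,\ell\}$, the unit vectors are denoted by $e^i$, and $\mathbf{1}:=(1,\ldots,1)^T$. Strictly monotone means strictly $\R^\ell_+$-monotone.

\begin{definition}
Geoffrion's set $\GMin(F)$ consists of the points $y^0\in F$ for which some $K\in\R_>$ has the following property: whenever $y\in F$ and $y_i<y^0_i$, there is an index $j\neq i$ with $y^0_i-y_i\leq K(y_j-y^0_j)$.
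\end{definition}

Following \cite{W}, we consider the sets
\[
D^{i,K}:=\{v\in\R^\ell\mid v_i+Kv_j>0\ \text{ for all } j\},\qquad D^K:=\bigcup_i D^{i,K}.
\]
The condition $v_i>0$, which is listed separately in \cite{W}, is the case $j=i$. A pair $(y,i)$ violates Geoffrion's condition exactly if $y^0-y\in D^{i,K}$. So, for $y^0\in F$, the definition reads
\begin{equation}\label{e-geo}
y^0\in\GMin(F)\iff F\cap(y^0-D^K)=\emptyset\ \text{ for some }K\in\R_>.
\end{equation}
Since $0\notin D^K$, this intersection is empty if and only if $y^0\in\Min(F,D^K)$.

The next theorem contains all assertions of \cite[Theorem 3]{W}, with the same division into parts. Its last part uses Weidner's assumption

\smallskip
\begin{tabular}{ll}
(Sp-ex): & $F\cap(u-\inte S)=\emptyset$ for some $u\in\R^\ell$ and some\\
& polyhedral cone $S$ with $\R^\ell_+\setminus\{0\}\subseteq\inte S$.
\end{tabular}
\smallskip

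\begin{theorem}\label{t-main}
Let $y^0\in F$. In the following statements, $\varphi$ ranges over the continuous, strictly monotone functionals $\R^\ell\to\R$.
\begin{itemize}
\item[\rm (1)] $y^0\in\GMin(F)$.
\item[\rm (2)] Some sublinear $\varphi$ satisfies $\varphi(y-y^0)>0$ for all $y\in F\setminus\{y^0\}$.
\item[\rm (3)] Some sublinear $\varphi$ satisfies $\min_{y\in F}\varphi(y-y^0)=\varphi(0)=0$.
\item[\rm (4)] $y^0\in\He(F,\R^\ell_+)$.
\item[\rm (5)] Some strictly convex $\varphi$ satisfies $\varphi(y)>\varphi(y^0)$ for all $y\in F\setminus\{y^0\}$.
\item[\rm (6)] Some convex $\varphi$ satisfies $\varphi(y^0)=\min_{y\in F}\varphi(y)$.
\end{itemize}
Then:
\begin{itemize}
\item[\rm (a)] Statements {\rm (1)--(4)} are equivalent. More precisely:
\begin{itemize}
\item[\rm (i)] {\rm (1)} holds if and only if there is a nontrivial closed convex cone $H$ with $\R^\ell_+\setminus\{0\}\subseteq\inte H$ and $\min_{y\in F}\varphi_{-H,k}(y-y^0)=\varphi_{-H,k}(0)=0$. Any $k\in\inte H$ may be used, and $\varphi_{-H,k}$ is finite-valued, continuous, sublinear and strictly monotone.
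\item[\rm (ii)] If {\rm (1)} holds, then $y^0\in\Min(F,D^K)$ for some $K\in\R_>$. For every such $K$ and every $k\in\inte\R^\ell_+$, the functional $\varphi:=\sum_i\varphi_{-\cl D^{i,K},k}$ is finite-valued, continuous, sublinear and strictly monotone, and it satisfies the inequality in {\rm (2)}.
\end{itemize}
\item[\rm (b)] {\rm (1)} implies {\rm (5)}.
\item[\rm (c)] Under {\rm (Sp-ex)}, statements {\rm (1)}, {\rm (5)} and {\rm (6)} are equivalent.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We begin with (ii), which gives (1)$\Rightarrow$(2). The constant $K$ exists by \eqref{e-geo}. The set $\cl D^{i,K}$ is described by the inequalities $v_i+Kv_j\geq0$. Solving $tk-z\in\cl D^{i,K}$ for $t$ yields
\begin{equation}\label{e-max}
\varphi_i(z):=\varphi_{-\cl D^{i,K},k}(z)=\max_j\frac{z_i+Kz_j}{k_i+Kk_j}.
\end{equation}
Thus $\varphi_i$ is finite-valued, continuous, sublinear, nondecreasing in every variable and strictly increasing in $z_i$. Consequently, $\varphi=\sum_i\varphi_i$ has the four stated properties.

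Let $z=y-y^0$ with $y\in F\setminus\{y^0\}$. For every $i$, we have $-z\notin D^{i,K}$, that is, $\varphi_i(z)\geq0$. Some component $z_i$ is positive, since otherwise strict monotonicity would give $\varphi(z)<0$. For this $i$, we get $\varphi(z)\geq\varphi_i(z)\geq z_i/k_i>0$.

The implication (2)$\Rightarrow$(3) is trivial, and (3)$\Rightarrow$(4) was shown in Proposition \ref{p-sub}.

For (4)$\Rightarrow$(1), take $C$ as in \eqref{e-he}. Since $C$ is open, there is a $K>0$ with $e^i-\mathbf{1}/K\in C$ for all $i$. If $v\in D^{i,K}$, then $v_i>0$, and all components of $v-v_i(e^i-\mathbf{1}/K)$ are positive. Hence $v\in C+C=C$. So $D^K\subseteq C$, and \eqref{e-geo} gives (1).

Now (i) follows from Proposition \ref{p-sub} and Lemma \ref{l-ger}.

\smallskip
(b) Take $\varphi$ as in (2), and put
\[
g(z):=(\exp z_1-1,\ldots,\exp z_\ell-1)^T,\qquad\psi(y):=\varphi(g(y-y^0)).
\]
Then $\psi$ is continuous and strictly monotone. For $z\neq z'$ and $0<\lambda<1$,
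\[
\lambda g(z)+(1-\lambda)g(z')-g(\lambda z+(1-\lambda)z')\in\R^\ell_+\setminus\{0\}.
\]
As $\varphi$ is strictly monotone and convex, $\psi$ is therefore strictly convex. Finally, $g(z)-z\in\R^\ell_+$ gives $\psi(y)\geq\varphi(y-y^0)>0=\psi(y^0)$ for all $y\in F\setminus\{y^0\}$.

\smallskip
(c) By (b), (1)$\Rightarrow$(5)$\Rightarrow$(6). Since $F\neq\emptyset$, the cone $S$ in (Sp-ex) is not $\R^\ell$, so $\inte S$ is a dilation of $\R^\ell_+$. Theorem \ref{t-gen} gives (6)$\Rightarrow$(4), and (4)$\Rightarrow$(1) holds by (a).
\end{proof}

\begin{remark}
The equivalence of {\rm (1)} and {\rm (4)} goes back to Benson \cite{Ben} and Henig \cite{Hen}, and the proof of $D^K\subseteq C$ follows \cite[Proposition 7]{W}. Part {\rm (b)} is quoted in \cite{W}, without proof, from Soland \cite[Lemma 3]{Sol}. For $k=\mathbf{1}$, formula \eqref{e-max} shows that the functional in {\rm (ii)} is a positive multiple of $\sum_iz_i+\ell K\max_jz_j$. This is a functional of the well-known augmented Tchebycheff type; cf.\ \cite{SC}.
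\end{remark}

Weidner \cite[Examples 3 and 4]{W} showed that part (c) fails without (Sp-ex). For statement (6), this can also be seen as follows.

\begin{example}
Let $\varphi(y):=\exp y_1+\exp y_2$ and $F:=\{y\in\R^2\mid\varphi(y)=1\}$. Every point of $F$ satisfies {\rm (6)}. On $F$, the component $y_1$ is unbounded below while $y_2<0$. Hence $\GMin(F)=\emptyset$.
\end{example}

We finally obtain \cite[Theorems 4 and 5]{W}.

\begin{theorem}\label{t-NI}
Under {\rm (Sp-ex)}, $\GMin(F)=\NI(F,\R^\ell_+)$. For every set $F$, closed or not, $\GMin(F)$ is empty or equal to $\NI(F,\R^\ell_+)$.
\end{theorem}

\begin{proof}
By Theorem \ref{t-main}(a), $\GMin(F)=\He(F,\R^\ell_+)$. The first assertion is thus Theorem \ref{t-gen} with $C=\inte S$, and the second is Corollary \ref{c-alt}.
\end{proof}

The second assertion is stated in \cite{W} for closed sets, although the general case can also be deduced from Theorem 4 and Proposition 12 of that paper.

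\end{document}
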